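# The limit of coordinated reciprocity under an unknown error rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated reciprocity (CORE) sustains cooperation in the repeated donation game using one bit per round: whether the two actions agreed. We determine how much cooperation this information can support when the error rate is unknown. Let $b$ be the benefit and $c$ the cost of cooperation. A strategy that observes only agreement, and is a Nash equilibrium at all error rates in $(0,\varepsilon]$, cooperates with itself at error rate $\varepsilon$ with frequency at most
$$\tfrac12+\tfrac12(1-2\varepsilon)^{(b+c)/(b-c)}.$$
This holds for any memory and any private randomization. For long-run average payoffs, one deterministic strategy with unbounded counters is an equilibrium and attains the bound at every $\varepsilon\in(0,1/2)$. When $c/(b-c)$ is an integer, CORE with that threshold matches the bound to first order in $\varepsilon$. At any fixed error rate, however, deterministic finite automata that observe only agreement fall short if they are exact equilibria. If deviations may gain $\eta$, then $\Theta(\log\log(1/\eta))$ bits of memory are necessary and sufficient for such automata to close any fixed proper fraction of this gap.

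## Introduction

Repeated interaction allows individuals to resolve social dilemmas by answering defection with defection [1]. Errors make this costly, because retaliation that deters cheating also falls on innocent mistakes. A successful family of strategies handles errors by attending only to whether the players acted alike. It includes Win-Stay, Lose-Shift [2], the all-or-none strategies [3], and adaptive coordination [4].

Zhang, Lin, Zhou and Wang [5] added CORE to this family. CORE compresses the history into one counter of agreements and cooperates when the counter reaches a threshold $\theta^*$. They report that it is an equilibrium when $\theta^*\ge c/(b-c)$, that it cooperates more than all-or-none under noise, and that variants with different thresholds cooperate with each other. Neither the strategy nor its equilibrium condition mentions the error rate. This is attractive, since real players seldom know that rate. It leaves open how much better a strategy with the same information could do.

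The theory of imperfect monitoring gives partial answers. With discounting and a public signal that does not identify the deviator, symmetric public equilibria lose an amount fixed by a likelihood ratio [6, 7]. Without discounting, and with known noise, statistical reviews remove the loss [8]; see [9] for recent test-based strategies. When the monitoring structure is unknown, Fudenberg and Yamamoto [10] obtain a folk theorem under identifiability conditions. Closest to our question, Compte and Postlewaite [11] show that efficiency conflicts with incentives that must hold over a ball of monitoring structures. The qualitative point that robustness has a price is theirs. To our knowledge, the exact price for coordinated reciprocity, and a strategy that pays no more, were not known.

Here we find both. The obstacle is that a cheater can imitate a noisier environment. This gives a lower bound on defection for every strategy that observes only agreement and is an equilibrium over an interval of error rates. For long-run average payoffs, we construct strategies that meet the bound at all error rates at once, and that also cooperate optimally across thresholds. We then determine how much memory a deterministic automaton needs to approach the bound.

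## Results

**Repeated donation games and consistency strategies.** In each round, a cooperator pays $c>0$ to give its co-player $b>c$. Write $+1$ for cooperation and $-1$ for defection. In round $n$, the focal player intends $x_n$ and the co-player intends $y_n$. Each intention is reversed independently with probability $\varepsilon\in(0,1/2)$. Put
$$\mu=1-2\varepsilon,\qquad t=\mu^2,\qquad \kappa=\frac{c}{b-c}.$$
We use $t$ and $\varepsilon$ interchangeably to specify the noise. The *signal* $s_n$ is $+1$ if the realized actions agree and $-1$ otherwise. Thus
$$s_n=x_ny_nz_n,$$
where $z_n$ is a sign of mean $t$, independent of the past and of the current intentions.

A *consistency strategy* chooses its intentions from past signals and private randomness alone. Its rule does not depend on $\varepsilon$, although it may try to estimate $\varepsilon$. The strategies of [2–5] are examples. In particular, CORE keeps an index in $\{0,\dots,\theta^*\}$, starts at $0$, and cooperates only at $\theta^*$. Agreement raises the index by one, up to $\theta^*$. Disagreement resets it to $0$ from $\theta^*$, and otherwise lowers it by one, down to $0$.

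Given the intentions, the co-player's expected payoff is $\frac{b-c}{2}(1+\mu u_n)$, where
$$u_n=x_n+\kappa(x_n-y_n)$$
is its *score*. We evaluate long-run averages as upper limits of expected averages. The *net cooperation* of $\sigma$ against $\sigma'$, and the corresponding cooperation rate, are
$$m(\sigma\mid\sigma')=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E x_n,\qquad \rho=\frac{1+\mu m}{2}.$$
In self-play we write $m(t)$, which is also the average score.

The *regret* of $\sigma$ is the supremum of the co-player's average score, minus $m(t)$. The co-player may know $\varepsilon$ and observe the entire past, including all errors. A strategy is an *equilibrium* if its regret is zero.

**A limit on self-play cooperation.** Our first result restricts neither memory nor private randomization.

**Theorem 1.** *If a consistency strategy is an equilibrium for all $t$ in an interval, then $m(t)/t^\kappa$ is nondecreasing on that interval. In particular, if it is an equilibrium at all error rates in $(0,\varepsilon]$, then $m(t)\le t^\kappa$, that is,*
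$$\rho(\varepsilon)\le\rho^*(\varepsilon):=\frac{1+(1-2\varepsilon)^{(b+c)/(b-c)}}{2}.\tag{1}$$
*If its regret is at most $\eta\le 1$ on $(0,\varepsilon]$, then $m(t)\le t^\kappa+O_{\kappa,t}(\sqrt\eta)$. If its regret merely tends to zero with the error rate, then $m(t)\le 1/(1+\kappa(1-t))$ for all $t\in(0,1)$.*

The theorem also holds, with the same proof, for discounted averages at any fixed discount factor.

Even the weakest of these hypotheses gives $\rho\le1-(2\kappa+1)\varepsilon+O(\varepsilon^2)$. When $\kappa$ is an integer, CORE with $\theta^*=\kappa$ satisfies that hypothesis and has this expansion (Proposition 6). Its first-order error correction therefore cannot be improved by any richer summary of agreements.

**Calibrated reciprocity attains the limit.** Say that a consistency strategy *has threshold* $\theta>0$ if it is an equilibrium at every error rate in every donation game with $\theta\ge c/(b-c)$. This is the condition of [5], now required to hold exactly at all error rates.

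Fix $\theta$ and a continuous function $F:[0,1]\to[0,1]$. *Calibrated reciprocity* plays in blocks. Block $j$ has $j$ opening rounds followed by $j^2$ main rounds.

1. Cooperate in the opening, and let $\tau$ be the mean signal there. If $\tau\le0$, defect for the rest of the block.
2. Otherwise, let $X_n=\sum x_i$ and $R_n=\sum x_is_i$, summed over the first $n$ main rounds of the block. Cooperate in main round $n+1$ exactly when
$$X_n\le nF(\tau)\quad\text{and}\quad(\theta+1)X_n\le nF(\tau)+\theta R_n/\tau.\tag{2}$$

The opening estimates $t$, and $R_n/\tau$ estimates the sum of the co-player's intentions. The first condition rations cooperation according to the apparent noise. The second withdraws cooperation from a co-player who falls behind.

**Theorem 2.** *If $F(t)/t^\theta$ is nondecreasing on $(0,1]$, then calibrated reciprocity has threshold $\theta$, and $m(t)=F(t)$ for every $t\in(0,1)$.*

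Taking $\theta=\kappa$ in Theorem 2 and using Theorem 1 gives a characterization. A continuous $F:[0,1]\to[0,1]$ is the self-play curve of a consistency strategy that is an equilibrium at all error rates if and only if $F(t)/t^\kappa$ is nondecreasing.

We write $CAL_\theta$ for the choice $F(t)=t^\theta$. The single strategy $CAL_\kappa$ attains (1) at every error rate. If equilibrium is required only at error rates of at least $\varepsilon_0$, with $t_0=(1-2\varepsilon_0)^2$, then the exact optimum is $m(t)=(t/t_0)^\kappa$ for $t\le t_0$. It is attained with $F(t)=\min\{1,(t/t_0)^\kappa\}$.

**Cooperation between variants.** A distinctive finding of [5] is that CORE players with unequal thresholds still cooperate. The next theorem gives the best possible version of this property.

**Theorem 3.** *Let consistency strategies $\sigma$ and $\sigma'$ have thresholds $\theta\le\theta'$. At every error rate,*
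$$m(\sigma'\mid\sigma)\le t^{\theta'},\qquad m(\sigma\mid\sigma')\le\frac{t^\theta+\theta t^{\theta'}}{\theta+1}.\tag{3}$$
*Both bounds are equalities for $\sigma=CAL_\theta$ and $\sigma'=CAL_{\theta'}$.*

One family is thus optimal for all pairs of thresholds simultaneously. Neither player needs to know the other's threshold, and each cooperates at least as often as the stricter one does in self-play.

**Perception errors.** Suppose instead that actions are executed correctly, but each player independently misreads the other's action with probability $\varepsilon$ and receives no further feedback. The limit then applies to all strategies.

**Corollary 4.** *Under perception errors, any strategy that is an equilibrium at all error rates in $(0,\varepsilon]$ has self-play cooperation rate at most $\frac12+\frac12(1-2\varepsilon)^{c/(b-c)}$ at error rate $\varepsilon$. The strategy $CAL_\kappa$, applied to perceived agreement, is an equilibrium and attains this bound at every error rate.*

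**Finite memory.** We return to implementation errors. Calibrated reciprocity uses unbounded counters, whereas CORE is a finite automaton. By an *automaton* we mean a deterministic consistency strategy with finitely many states, each specifying an intention and one successor for each signal. Put
$$p=\frac{1-t}{2},\qquad m_{\rm fin}(t)=\max\Big\{-1,\;1-\kappa\,\frac{1-t}{t}\Big\}.$$
Strict convexity of $r\mapsto r^{-\kappa}$, applied at $r=1/t$, gives $m_{\rm fin}(t)<t^\kappa$.

**Theorem 5.** *(a) An automaton with $K$ states and regret at most $\eta$ at $t$ satisfies*
$$m(t)\le m_{\rm fin}(t)+Kp^{-2K}\eta/t.$$

*(b) Fix $\kappa$, $t_1\in(0,1)$ and $\gamma>0$. For every sufficiently small $\eta>0$, there is an automaton with $(\log(1/\eta))^{O(1)}$ states that, for all $t\in[t_1,1)$, has regret at most $\eta$ and $m(t)\ge t^\kappa-\gamma$.*

*Consequently, for fixed $t$ and any target strictly between $m_{\rm fin}(t)$ and $t^\kappa$, the least memory $\log_2K$ that reaches the target with regret at most $\eta$ is $\Theta(\log\log(1/\eta))$.*

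The case $\eta=0$ of (a) is the long-run average form of the likelihood-ratio bound of [6, 7], and we do not claim it as new. Part (b) shows that this barrier disappears once deviations may gain even a tiny amount. CORE falls below the barrier only through the rounding of its threshold, as the next statement shows.

**Proposition 6.** *Let $T$ be the expected time for CORE's index to climb from $0$ to $\theta^*$ in self-play. Then $m(t)=(1-pT)/(1+pT)$, and CORE is an equilibrium at $t$ exactly when $m(t)\le1-\kappa(1-t)/t$. As $\varepsilon\to0$, its cooperation rate is $1-(2\theta^*+1)\varepsilon+O(\varepsilon^2)$, and its regret tends to zero if $\theta^*\ge\kappa$.*

The gap between the two limits can be large. The table gives cooperation rates at $b/c=1.2$, a ratio studied in [5].

| Error rate $\varepsilon$ | 0.01 | 0.03 | 0.05 | 0.08 |
|---|---|---|---|---|
| Upper bound for automata, including CORE, in exact equilibrium | 0.889 | 0.660 | 0.422 | 0.080 |
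| $CAL_5$, equal to $\rho^*(\varepsilon)$ | 0.900 | 0.753 | 0.657 | 0.573 |

## Discussion

A player who sees only agreement cannot tell a noisy environment from a partner who cheats at random. Generosity at high error rates therefore invites cheating at low ones. Equation (1) gives the exact cost of this ambiguity. CORE is close to optimal when errors are rare and its threshold matches $c/(b-c)$. Once $t\le c/(2b-c)$, however, no CORE threshold gives an equilibrium, while calibrated reciprocity still cooperates more than half of the time.

Under implementation errors, our bound does not cover strategies that see which player defected, such as cumulative reciprocity [12]. Our constructions concern undiscounted payoffs and players who start their blocks together. They establish Nash equilibrium or small regret, and we make no claim of evolutionary stability. It remains open whether randomizing finite automata can approach (1) while being exact equilibria over an interval of error rates.

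## Methods

**Imitating noise (Theorem 1).** The argument is an incentive constraint of the kind used in mechanism design [13] and in belief-free equilibria with incomplete information [14], with the error rate in the role of the type.

Let the true parameter be $t$, and fix $d\in(0,1]$. The co-player draws independent signs $r_n$ of mean $d$. It runs a private copy of $\sigma$ on the observed signals. When the copy recommends $\tilde y_n$, it intends $y_n=r_n\tilde y_n$. Then
$$s_n=x_n\tilde y_n(r_nz_n),$$
where the $r_nz_n$ are fresh independent signs of mean $dt$. Hence the process $(x_n,\tilde y_n)$ has exactly the law of self-play at parameter $dt$. By symmetry, $\mathbb Ey_n=d\,\mathbb E\tilde y_n=d\,\mathbb Ex_n$, so $\mathbb Eu_n=[1+\kappa(1-d)]\,\mathbb Ex_n$. If the regret at $t$ is at most $\eta$, it follows that
$$[1+\kappa(1-d)]\,m(dt)\le m(t)+\eta.\tag{4}$$

For $t'<t$, take $d=(t'/t)^{1/k}$ and apply (4) at $t,dt,\dots,d^{k-1}t$. This gives
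$$m(t')\le[1+\kappa(1-d)]^{-k}\,m(t)+k\eta.$$
The factor multiplying $m(t)$ is $(t'/t)^\kappa+O(1/k)$, uniformly in $t\in(t',1)$.

For $\eta=0$, letting $k\to\infty$ proves monotonicity. Using $m(t)\le1$ and letting $t\to1$ then proves (1), because $2\kappa+1=(b+c)/(b-c)$. For $\eta>0$, take $k=\lceil\eta^{-1/2}\rceil$ and let $t\to1$. For the last assertion, apply (4) once with $d=t'/t$ and let $t\to1$. ∎

**Calibrated reciprocity (Theorems 2 and 3).** The use of lengthening reviews follows Radner [8]. Fix $t$ and any co-player. In block $j$, put $L=j^2$ and $f=F(\tau)$, and let $Y_n$ be the sum of $y_i$ over the first $n$ main rounds.

The variables $x_is_i-ty_i=y_i(z_i-t)$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, almost surely the following holds for all large $j$. Their sum over the opening is at most $j^{2/3}$ in absolute value, and all their partial sums over the main rounds are at most $j^{4/3}$ in absolute value. Thus
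$$\tau\le t+o(1),\qquad R_n=tY_n+o(L)\quad\text{uniformly in }n\le L.\tag{5}$$
If the co-player cooperates in the openings, then also $\tau=t+o(1)$.

*Step 1: no co-player scores more than $F(t)$.* We show that
$$X_L\le LF(t)+o(L),\qquad(\theta+1)X_L-\theta Y_L\le LF(t)+o(L).\tag{6}$$
A round in which the focal player defects contributes at most $-1$ to either left side. So we may assume that it cooperates in some main round. Let $n+1$ be the last such round. It suffices to bound the two sums at time $n$, when (2) holds.

Since $F$ is continuous and nondecreasing, $X_n\le nf\le nF(t)+o(L)$. For the second sum, put $d=\tau/t>0$. By (5) and the second condition in (2),
$$(\theta+1)X_n-\theta Y_n\le(\theta+1)(1-d)X_n+dnf+o(L).$$
If $d>1$, then $d=1+o(1)$, and the right side is $nF(t)+o(L)$. If $d\le1$, use $X_n\le nf$ and $f\le d^\theta F(t)$. The right side is then at most $nF(t)\,d^\theta[1+\theta(1-d)]+o(L)$, and
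$$d^\theta[1+\theta(1-d)]\le e^{-\theta(1-d)}e^{\theta(1-d)}=1.\tag{7}$$
This proves (6).

For $\kappa\le\theta$, the co-player's total score in the main rounds is a convex combination of the two left sides of (6). The openings and the last incomplete block make up a vanishing fraction of all rounds. The upper limit of the average score is therefore at most $F(t)$ almost surely. Scores are bounded, so the reverse Fatou lemma gives the same bound for expected averages.

*Step 2: calibrated players cooperate.* Let the co-player use calibrated reciprocity with parameters $(\theta',F')$. Suppose that $\alpha,\alpha'\in[0,1]$ satisfy
$$\alpha\le F(t),\qquad(\theta+1)\alpha\le F(t)+\theta\alpha',\tag{8}$$
together with the same inequalities with primed and unprimed symbols exchanged. Define the largest shortfalls in the block by
$$G=\max_{0\le n\le L}(\alpha n-X_n),\qquad G'=\max_{0\le n\le L}(\alpha'n-Y_n).$$
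Both are nonnegative. If $G>0$, let $n+1$ be the first time at which it is attained. Then $x_{n+1}<\alpha\le1$, so the focal player defects in that round, and $G\le\alpha n-X_n+2$. For large $j$ we have $\tau>0$, so a condition in (2) fails at time $n$.

If the first fails, then $X_n>nf\ge\alpha n-o(L)$. If the second fails, then (5) and (8) give
$$(\theta+1)X_n\ge nF(t)+\theta Y_n-o(L)\ge(\theta+1)\alpha n-\theta G'-o(L).$$
In all cases $G\le\frac{\theta}{\theta+1}G'+o(L)$. Symmetrically, $G'\le\frac{\theta'}{\theta'+1}G+o(L)$. Hence $G,G'=o(L)$, and the players' net cooperation levels are at least $\alpha$ and $\alpha'$.

In self-play, take $\alpha=\alpha'=F(t)$. Together with Step 1, this proves Theorem 2.

*Step 3: unequal thresholds.* Let $\sigma$ be any consistency strategy with threshold $\theta$. Theorem 1, applied with $\kappa=\theta$, bounds its self-play net cooperation by $t^\theta$. So no co-player scores more than $t^\theta$ against it in any game with $\kappa\le\theta$.

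Letting $\kappa\to0$ gives $m(\sigma\mid\sigma')\le t^\theta$. The same argument for $\sigma'$ gives $m(\sigma'\mid\sigma)\le t^{\theta'}$. Taking $\kappa=\theta$ and using subadditivity of upper limits gives
$$(\theta+1)\,m(\sigma\mid\sigma')\le t^\theta+\theta\,m(\sigma'\mid\sigma).$$
This proves (3).

Finally, put $\alpha'=t^{\theta'}$ and $\alpha=(t^\theta+\theta t^{\theta'})/(\theta+1)$. Since $t^{\theta'}\le\alpha\le t^\theta$, these values satisfy (8) and its counterpart for $CAL_\theta$ and $CAL_{\theta'}$. Step 2 gives equality in (3). ∎

**Perception errors (Corollary 4).** Now set $t=1-2\varepsilon$, so that $\rho=(1+m)/2$. The focal player perceives $y_nz_n$ and the co-player perceives $x_nz'_n$, where $z_n,z'_n$ are independent signs of mean $t$. Each player knows its own action. Its perception is therefore equivalent to a private signal, $x_ny_nz_n$ or $x_ny_nz'_n$.

In the proof of Theorem 1, let the deviator also multiply each of its perceptions by a fresh sign of mean $d$ before passing it to the copy of $\sigma$. The copy treats its recommendations as its actions. The focal player and the copy again have the law of self-play at $dt$, so (4) holds. The proof of Theorem 2 applies (5) to each player separately and never needs their signals to coincide, so it carries over as well. ∎

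**The lower bound for automata (Theorem 5a).** In self-play, both copies occupy the same state $w$. They intend $x(w)$, and move to $w^+$ with probability $1-p$ and to $w^-$ with probability $p$. Among the reachable closed communicating classes, choose one with the largest stationary mean $g$ of $x$. Then $m(t)\le g$. On this class, the Poisson equation
$$g+h(w)=x(w)+(1-p)h(w^+)+p\,h(w^-)\tag{9}$$
has a solution $h$. Write $\Delta(w)=h(w^+)-h(w^-)$.

Intending $-x(w)$ exchanges the two transition probabilities. It therefore changes the score plus the expected next value of $h$ by
$$A(w)=2\kappa x(w)-t\Delta(w).\tag{10}$$
Within the class, the values of $h$ telescope. A co-player's expected total score over $N$ rounds is thus $Ng+O(1)$, plus the expected sum of $A$ over the rounds in which it deviates.

Choose $w$ to maximize $h$. If $x(w)=-1$, then (9) gives $g\le-1$ and we are done. Otherwise (9) gives $g\le1-p\Delta(w)$.

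Let the co-player track the automaton's state and deviate exactly at $w$. This changes neither the probabilities of entering the closed classes nor play in the other classes. The chosen class is entered with probability at least $p^K$. From any of its states, $w$ is reached in fewer than $K$ steps with probability at least $p^K$, so $w$ has long-run frequency at least $p^K/K$ there. Hence $A(w)\le Kp^{-2K}\eta$. Substituting $\Delta(w)=(2\kappa-A(w))/t$ into $g\le1-p\Delta(w)$ proves (a). ∎

**CORE (Proposition 6).** Cooperative spells have mean length $1/p$ and defecting spells have mean length $T$, which gives the formula for $m=m(t)$. Let $T_i$ be the expected time to reach $\theta^*$ from index $i$. Then $h(i)=-(1+m)T_i$ solves (9).

The index climbs by unit steps, so $h$ is increasing, and $A(i)<0$ for $i<\theta^*$. At the top, $\Delta=(1+m)T=(1-m)/p$. By the telescoping above, CORE is an equilibrium exactly when
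$$A(\theta^*)=2\kappa-t(1-m)/p\le0,$$
which is the stated condition. In general its regret is at most $\max\{A(\theta^*),0\}$.

As $\varepsilon\to0$, we have $T=\theta^*+O(\varepsilon)$ and $p=2\varepsilon+O(\varepsilon^2)$. Thus $m=1-4\theta^*\varepsilon+O(\varepsilon^2)$ and $A(\theta^*)\to2(\kappa-\theta^*)$. The remaining claims follow. ∎

**Automata with exponentially small regret (Theorem 5b).** We use a linear penalty with an offset that makes its truncation unlikely, a device familiar from review strategies (see, for example, [15]). The added difficulty is that the penalty must be calibrated to an estimate that the co-player can manipulate.

Let $a>0$ be small, with $1/a$ an integer. Let $L$ be a multiple of $a^{-4}$ that is large in terms of $a$. Put
$$\ell=a^4L,\qquad f(\tau)=\tau^\kappa-2a.$$
Constants in $O(\cdot)$ depend only on $\kappa$ and $t_1$. Those in $\Omega(\cdot)$ may also depend on $a$. The automaton repeats the following block.

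1. *Opening.* Cooperate for $\ell$ rounds, and let $\tau$ be the mean signal.
2. *Main phase.* If $\tau<t_1/2$, defect for $L$ rounds and set $P=0$. Otherwise, cooperate in the first $\lfloor L(1+f(\tau))/2\rfloor$ of $L$ rounds and defect in the rest. Compute
$$Z=a^4L+\kappa\sum_{i=1}^L(x_i+a)(1-s_i/\tau).$$
Let $P$ be $\max\{Z,0\}/(1+f(\tau))$, rounded down to a multiple of $1/L$.
3. *Penalty.* Add $P$ to a debt, initially zero. Defect for a number of rounds equal to the integer part of the debt, ignoring the signals. Carry the fractional part forward.

The automaton stores a bounded number of counters, each with $O(L)$ values, so it has $L^{O(1)}$ states. Each block lasts between $L$ and $O(L)$ rounds.

*Reduction to one block.* Fix $t\in[t_1,1)$, and write $g=m(t)$ and $X=\sum_{i=1}^Lx_i$. In self-play, the pairs $(X,P)$ are independent and identically distributed across blocks. By Hoeffding's inequality, $|\tau-t|\le a^5$ and $Z=a^4L+O(a^5L)$, except with probability $e^{-\Omega(L)}$. The law of large numbers gives
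$$g=\frac{\mathbb E(\ell+X-P)}{\mathbb E(\ell+L+P)}=f(t)+O(a^4).\tag{11}$$
In particular, $g\ge t^\kappa-\gamma$ when $a$ is small.

For an arbitrary co-player, define the excess of a block as
$$W=\sum_{\text{opening and main}}(u_i-g)-(1+g)P.$$
Penalty rounds score at most $-1$, and the carried debt is less than $1$. So the sum of $u_n-g$ over any initial run of complete blocks is at most $2$ plus the sum of their excesses. It suffices to prove, conditionally on any history before a block, that
$$\mathbb EW\le e^{-\Omega(L)}.\tag{12}$$
Summing over the blocks that start by round $N$, and letting $N\to\infty$, then bounds the regret by $e^{-\Omega(L)}$. We may therefore take $L=O_a(\log(1/\eta))$.

In the opening, $\mathbb Es_i=t\,\mathbb Ey_i$. The opening thus contributes $\mathbb EB(\tau)$ to $\mathbb EW$, where
$$B(\tau)=\ell(1-g)+\kappa\ell(1-\tau/t).$$
Let $W'$ be the rest of $W$. Let $\Psi(\tau)$ be $B(\tau)$ plus the supremum of $\mathbb EW'$ over the co-player's behavior after an opening with mean $\tau$. Let $H(\tau)$ be the corresponding value when $y_i=x_i$ throughout the main phase. Both functions are $O(L)$. Writing $\tau_0$ for the opening mean in self-play, we have
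$$\mathbb EW\le\mathbb E\Psi(\tau),\qquad\mathbb EH(\tau_0)=0,\tag{13}$$
where the equality restates the first part of (11).

*The main phase.* Fix $\tau\ge t_1/2$. The intentions $x_i$ are then fixed, and $X=Lf(\tau)+O(1)$. With $\beta=(1+g)/(1+f(\tau))$,
$$W'=X-Lg+\kappa\sum_i(x_i-y_i)-\beta\max\{Z,0\}+\xi,$$
where the rounding term satisfies $0\le\xi\le2/L$. Let $q_i=\Pr(y_i\ne x_i)$, so that $\mathbb Es_i=t(1-2q_i)$. For any $\lambda\in[0,\beta]$, we have $\beta\max\{Z,0\}\ge\lambda Z$. Hence
$$\begin{aligned}\mathbb EW'\le{}&X-Lg-\lambda\Big[a^4L+\kappa(X+aL)\Big(1-\frac t\tau\Big)\Big]\\&+2\kappa\sum_iq_i\Big[x_i-\frac{\lambda t}{\tau}(x_i+a)\Big]+\mathbb E\xi.\end{aligned}\tag{14}$$

*Estimates near $t$.* Suppose $|\tau-t|\le a^2$, and take $\lambda=\beta$. By (11), $\beta t/\tau=1+O(a^2)$. The term of (14) containing the $q_i$ is therefore at most $-\kappa a\sum q_i$.

Couple this play with the play $y=x$ by using the same errors, and let $\xi_0$ be the rounding term in the latter. The two terms agree unless a deviation occurs, so $\mathbb E\xi\le\mathbb E\xi_0+(2/L)\sum q_i$. For $L\ge2/(\kappa a)$, we obtain
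$$\Psi(\tau)\le V(\tau):=B(\tau)+X-Lg-\beta\Big[a^4L+\kappa(X+aL)\Big(1-\frac t\tau\Big)\Big]+\mathbb E\xi_0.$$

Now $V(\tau)=B(\tau)+Lv(\tau)+O(1)$, where
$$v(\tau)=f(\tau)-g-\beta(\tau)\big[a^4+\kappa(\tau^\kappa-a)(1-t/\tau)\big].$$
On the range considered,
$$v'(\tau)=\kappa\tau^{\kappa-1}-\frac{\kappa(\tau^\kappa-a)}{\tau}+O(a^2)=\frac{\kappa a}{\tau}+O(a^2)\ge\frac{\kappa a}{2}.$$
Consecutive possible values of $\tau$ differ by $2/\ell$. Between them, $V$ increases by at least $\kappa a^{-3}-O(1)>0$. So $V$ is increasing on this range.

Call $\tau$ *typical* if $|\tau-t|\le a^5$. For typical $\tau$, we have $V(\tau)=O(a^4L)$. Moreover, under the play $y=x$, we have $\mathbb EZ\ge a^4L/2$ and $V(\tau)-H(\tau)=\beta\,\mathbb E\max\{-Z,0\}$. Hoeffding's inequality gives
$$V(\tau)\le H(\tau)+e^{-\Omega(L)}\qquad\text{for typical }\tau.\tag{15}$$

*Estimates far below $t$.* Suppose $t_1/2\le\tau<t-a^2$, and put $d=\tau/t\le1-a^2$. Since $f$ is increasing, (11) gives $\beta\ge1-O(a^4)\ge d$. We may therefore take $\lambda=d$ in (14), which makes the term containing the $q_i$ nonpositive. Using (7) with $\kappa$ in place of $\theta$, and then (11),
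$$\begin{aligned}\Psi(\tau)&\le L\big[\tau^\kappa(1+\kappa(1-d))-2a-\kappa a(1-d)-g\big]+O(a^4L)\\&\le-\kappa a^3L+O(a^4L).\end{aligned}$$
If $\tau<t_1/2$, then $\Psi(\tau)\le-(1+g)L+O(a^4L)$, so the same final bound holds. For small $a$, this bound lies below $V$ at every typical value.

*Manipulating the opening.* Let $\bar\Psi(\tau)=\max_{\tau'\le\tau}\Psi(\tau')$. This function is nondecreasing and is $O(L)$. The two cases above show that $\bar\Psi(\tau)\le V(\tau)$ for typical $\tau$.

Whatever the co-player does, each opening signal equals $+1$ with conditional probability at most $(1+t)/2$. Thus $\tau$ is stochastically dominated by $\tau_0$, which is typical except with probability $e^{-\Omega(L)}$. By (13) and (15),
$$\mathbb EW\le\mathbb E\bar\Psi(\tau)\le\mathbb E\bar\Psi(\tau_0)\le\mathbb EH(\tau_0)+e^{-\Omega(L)}=e^{-\Omega(L)}.$$
All estimates are uniform in $t\in[t_1,1)$. This proves (12), and hence (b).

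Finally, fix $t$ and a target strictly between $m_{\rm fin}(t)$ and $t^\kappa$. Part (a) forces $K\ge C\log(1/\eta)$ for some constant $C>0$ and all small $\eta$. Part (b) achieves $K=(\log(1/\eta))^{O(1)}$. Taking logarithms completes the proof. ∎
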